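\documentclass[pre,10pt,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\sP}{\mathsf P}
\newcommand{\rmin}{r_{\min}}

\begin{document}
\title{Posterior relaxation spectra for hidden state inference in non-equilibrium linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the spectrum of the drift that governs the posterior fluctuations of hidden nodes in a large linear Langevin network. The couplings are Gaussian, the noise is isotropic, the hidden couplings have symmetry parameter $-1<\eta<1$, and the ratio $\alpha$ of observed to hidden nodes is positive. For this model Bravi, Opper and Sollich obtained an algebraic equation for the node-averaged posterior covariance by an annealed calculation, and left the spectrum open. We prove their equation as a special case of a min--max principle that holds in the whole complex plane. Solving this principle gives the two-dimensional limiting eigenvalue density and its support in explicit parametric form, and we show that there are no outliers. In the large-network limit the slowest mode is strictly slower than the decay of the node-averaged covariance. At the stability threshold of the hidden network its rate, in units of the hidden coupling strength, is asymptotic to $\sqrt{\alpha(1-\eta^2)/2}$ as $\alpha\to0$.
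\end{abstract}
\maketitle

\section{Introduction}

When only part of a dynamical network is recorded, the remaining nodes have to be inferred. One then wants to know how large the errors are and how long they persist. For linear dynamics with Gaussian noise the errors follow an Ornstein--Uhlenbeck process, whose drift is found from the Riccati equation of the Kalman smoother. The eigenvalues of this \emph{posterior drift} give the relaxation rates and oscillation frequencies of the errors.

Bravi, Opper and Sollich \cite{BOS} studied this problem for large networks with Gaussian couplings. For symmetric hidden couplings, $\eta=1$, they found the relaxation spectrum by free probability. Their most general result is an algebraic equation, valid for any symmetry $\eta$, for the Laplace transform of the node-averaged posterior covariance. It was derived in an annealed approximation, and Bravi and Sollich \cite{BS} recovered it by a Plefka expansion and analysed its critical scaling. Ref.~\cite{BOS} ends by asking for the relaxation spectrum and its support when $\eta<1$, and for a free probability interpretation of the equation. It also suggests trying the equilibrium relation between covariance and Green's function in that regime.

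The difficulty for $\eta<1$ is that the drift is non-normal. General theory for non-normal random matrices has advanced recently. Collins \emph{et al.} \cite{CKMYZ} proved that the eigenvalue distribution and the spectrum of any polynomial in GUE matrices converge to the Brown measure and its support. Han \cite{Han} extended the convergence of the distribution to real and non-Gaussian entries with bounded densities. Kargin \cite{Kargin}, following Mai and Speicher \cite{MaiS}, gave a matrix variational formula for the logarithmic potential of any matrix-valued semicircular element. These results characterize a limit through a matrix Dyson equation or an optimization over matrices, which must still be solved for a given model. Explicit solutions are known for special ensembles, such as the elliptic law \cite{SCSS}, which describes our model without observations, and certain pseudo-Hermitian matrices \cite{FR}. We know of none for the posterior drift with $\eta<1$.

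The aim of this paper is to give that solution for all $|\eta|<1$. We obtain the density, its support and the slowest relaxation rate. The equation of \cite{BOS} turns out to describe the exterior of the spectrum, and we prove it there. The equilibrium relation fails, and we find its replacement. We use Hermitization \cite{FZ,BC} in the quaternionic form of Jarosz and Nowak \cite{JN}. The new steps are a reduction of the Dyson equation to a function of three real variables, a change of variables that makes this function concave in two of them, and a deformation argument that identifies the physical solution. The passage from finite networks to the limit follows established methods, in particular those of \cite{BBvH,Han}.

Section \ref{sec:model} defines the model and states the results. Section \ref{sec:minmax} proves the min--max principle. We solve it in section \ref{sec:spectrum} and derive the relaxation times in section \ref{sec:times}. Section \ref{sec:disc} discusses what remains open. The appendices contain the reduction of the Dyson equation and the estimates for finite networks.

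\section{Model and main results}
\label{sec:model}

\subsection{Posterior drift}

There are $N$ hidden variables $x^{\rm b}$ and $N^{\rm s}$ observed variables $x^{\rm s}$, with $N^{\rm s}/N\to\alpha$. They obey
\be
\partial_t x^{\rm b}=Kx^{\rm b}+K^{\rm bs}x^{\rm s}+\xi^{\rm b},\qquad
\partial_t x^{\rm s}=K^{\rm ss}x^{\rm s}+K^{\rm sb}x^{\rm b}+\xi^{\rm s},\qquad K=-\lambda+J .
\ee
The noises are independent, white and isotropic, with variances $\sigma_{\rm b}^2$ and $\sigma_{\rm s}^2$. The matrices $J$ and $K^{\rm sb}$ are independent, real, centred and Gaussian. The entries of $K^{\rm sb}$ are independent with variance $k^2/N$, and
\be
\langle J_{il}J_{i'l'}\rangle=\frac{j^2}{N}\,(\delta_{ii'}\delta_{ll'}+\eta\,\delta_{il'}\delta_{li'}).
\ee
We choose units with $j=\sigma_{\rm b}=1$, so that all rates are measured in units of $j$. Put $\sigma=k\sigma_{\rm b}/\sigma_{\rm s}$ and $B=(\sigma_{\rm b}/\sigma_{\rm s})K^{\rm sb}$. Throughout,
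\be
\label{ass}
\alpha>0,\qquad \sigma>0,\qquad \lambda\in\mathbb R,\qquad |\eta|<1,\qquad a=1+\eta,\qquad b=1-\eta .
\ee
The isolated hidden network is stable for $\lambda>a$, but we do not require this. We write $\tr=N^{-1}\Tr$ and $z=x+iy$.

The stationary posterior drift, called $K^{\rm bb|s}$ in \cite{BOS}, is
\be
M=K-A,\qquad A^2-AK-K^TA=B^TB,\qquad A=A^T\ge0 .
\ee
The pair $(K,B)$ has a density, so it is almost surely observable. Hence $A$ exists and is unique, and the eigenvalues $r_1,\dots,r_N$ of $M$ have negative real parts \cite{LR}. Since $M^TM=K^TK+B^TB$ and $M-M^T=K-K^T$, we have the classical spectral factorization
\be
\label{fact}
P(z):=(K^T+z)(K-z)+B^TB=(M^T+z)(M-z).
\ee
The zeros of $\det P$ are therefore the points $\pm r_i$. Let $C_N(t)$ be the node-averaged posterior covariance at lag $t$. Its two-sided Laplace transform, continued meromorphically, is $\tr[(M-z)^{-1}(M^T+z)^{-1}]=\tr P(z)^{-1}$. The result of \cite{BOS} is that its limit $c$ satisfies
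\be
\label{BOSeq}
z^2=R(c),\qquad
R(c)=(1+bc)^2\left[-\frac1c+\frac1{1+c}+\frac{\alpha\sigma^2}{1+\sigma^2c}+\frac{\lambda^2}{(1+ac)^2}\right].
\ee

\subsection{Spectral density and its support}

The spectrum is parametrized by two real variables $m,u$. Define
\be
\label{defs}
\begin{gathered}
w=1+abm,\qquad n_\beta=1-\beta+\beta u(1+\beta m),\qquad
h_\beta=\frac{w}{\beta(1+\beta m)},\qquad k_\beta=\frac1\beta+\frac m{1+\beta m},\\
\chi=\frac{u-1-2bm}{w},\qquad
V=\ln\Big(1+\frac1m\Big)+\alpha\ln n_{\sigma^2}+\lambda^2\Big(k_a-\frac{h_a}{n_a}\Big).
\end{gathered}
\ee
On functions of $(m,u)$, subscripts $m$ and $u$ denote partial derivatives. Introduce the rational functions
\be
\label{XY}
X=wV_u=\frac{\alpha\sigma^2(1+\sigma^2m)\,w}{n_{\sigma^2}}+\frac{\lambda^2w^2}{n_a^2},\qquad
Y=(1+bm)^2\,(X\chi_m-V_m),
\ee
\be
\label{rho}
\rho=\frac{k_b-\chi}{2\pi}+\frac{(1+bm)^{-2}\,YX_u-X(\chi_uY_m-\chi_mY_u)}{\pi\,(X_uY_m-X_mY_u)},
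\ee
and the sets
\begin{align}
\mathcal U&=\big\{(m,u):\ m>0,\ \ 4mu>(u-1)^2,\ \ 0\le h_b^2Y<X\,[4mu-(u-1)^2]\big\},\\
\cO&=\big\{x+iy:\ (x^2,y^2)=(X,Y)\text{ at some }(m,u)\in\mathcal U\big\},\qquad \Omega=\mathbb C\setminus\overline\cO .
\end{align}
Let $\cO_-$ be the part of $\cO$ in the left half-plane.

\begin{theorem}
\label{th1}
Assume \eqref{ass}. The set $\cO$ is open, bounded and at positive distance from the imaginary axis. Each of its points comes from exactly one $(m,u)\in\mathcal U$. The following limits hold in probability as $N\to\infty$.

(i) The measure $N^{-1}\sum_i\delta_{r_i}$ converges weakly to a probability measure $\mu$ on $\cO_-$ with density \eqref{rho} with respect to $dx\,dy$. This density is positive almost everywhere on $\cO_-$. The spectrum of $M$ converges to $\overline{\cO_-}$ in Hausdorff distance.

(ii) Locally uniformly on $\Omega$, $\tr P(z)^{-1}$ converges to a holomorphic solution $c(z)$ of \eqref{BOSeq}. For imaginary $z$ it is the unique positive solution. Moreover
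\be
\label{green}
\int\frac{d\mu(r)}{r^2-z^2}=\frac{c(z)}{1+(1-\eta)\,c(z)},\qquad z\in\Omega .
\ee

(iii) Uniformly in $t$, $C_N(t)\to C(t)=\frac1{2\pi}\int e^{i\omega t}c(i\omega)\,d\omega$. The limiting inference error is $C(0)=\frac1\pi\int_0^{c_0}\sqrt{-R(c)}\,dc$, where $c_0$ is the unique positive zero of $R$.
\end{theorem}

At equilibrium the right side of \eqref{green} is just $c(z)$, which is the relation used in \cite{BOS}.

\subsection{Slowest relaxation rate}

By Theorem \ref{th1}, the slowest rate $\min_i|\re r_i|$ converges in probability to
\be
\rmin=\Big(\inf_{\mathcal U}X\Big)^{1/2}>0 .
\ee
It can be located with the function
\be
\label{E}
E(c)=\frac{\alpha\sigma^2(1+ac)(1+bc)(1+2c+\sigma^2c^2)}{(1+2c)^2(1+\sigma^2c)^2}
+\frac{\lambda^2(1+bc)^2}{(1+2c)^2(1+ac)^2},
\ee
which is $X$ evaluated at $u=1+2c$, $m=c^2/(1+2c)$.

\begin{theorem}
\label{th2}
Assume \eqref{ass}.

(i) The equation $R(c)=E(c)$ has a smallest positive root $c_*$. The real point of $\overline{\cO_-}$ nearest to the origin is $-\sqrt{E(c_*)}$, and
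\be
\label{bounds}
\min_{0\le c\le c_*}E(c)\le\rmin^2\le E(c_*).
\ee
If $\sigma^2\ge1/3$, then $\rmin^2=E(c_*)$.

(ii) Fix any $\sigma>0$ and $|\eta|<1$. As $\alpha\to0$ and $\ell=\lambda-(1+\eta)\to0$, at arbitrary relative rates,
\be
\label{cross}
4\rmin^2\sim\alpha(1-\eta^2)+\Big(\ell+\sqrt{\ell^2+\alpha(1-\eta^2)}\Big)^2 .
\ee
If instead $0<|\lambda|<1+\eta$ is fixed and $\alpha\to0$, then $4\rmin^2\sim\alpha(1-\eta^2)$.

(iii) There is $r'>\rmin$ such that $c(z)$ continues analytically from the imaginary axis to $|\re z|\le r'$, and $C(t)=O(e^{-r'|t|})$.
\end{theorem}

At the stability threshold $\ell=0$, the slowest relaxation time thus grows as $\alpha^{-1/2}$. The root mean square correlation time found in \cite{BS} at the same point grows only as $\alpha^{-1/4}$.

\section{Thermodynamic limit by a min--max principle}
\label{sec:minmax}

\subsection{Quaternionic Green's function}

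By asymptotic freeness \cite{MS}, $(J,B^TB)$ converges in $*$-moments, in probability, to a free pair $(\mathsf J,\mathsf S)$. Here $\mathsf J=\sqrt{a/2}\,s_1+i\sqrt{b/2}\,s_2$ with free standard semicircular elements $s_1,s_2$, and $\mathsf S$ is free Poisson with rate $\alpha$ and jump size $\sigma^2$. Let $\tau$ be the faithful trace and $\sP=\sP(z)$ the limit of $P(z)$. For $\zeta\in\mathbb C$ and $\epsilon>0$ put
\be
Q=\begin{pmatrix}\zeta&\epsilon\\-\epsilon&\bar\zeta\end{pmatrix},\qquad
\cC(Q)=({\rm id}\otimes\tau)\left[\begin{pmatrix}\sP&0\\0&\sP^*\end{pmatrix}+Q\right]^{-1}
=\begin{pmatrix}c&-g\\g&\bar c\end{pmatrix}.
\ee
We identify such a matrix with the pair $(c,g)$. Here $g=\epsilon\,\tau[(|\sP+\zeta|^2+\epsilon^2)^{-1}]>0$. The function $\cC(Q)$ is continuous in $Q$, $z$ and the model parameters, because $*$-moments are continuous and norms are locally bounded.

On the quadrant $\mathbb D=\{(c,g):\re c>-\frac12,\ g>0\}$ we use the coordinates
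\be
\label{coords}
u=1+2\re c,\qquad v=\im c,\qquad m=\frac{|c|^2+g^2}{u},
\qquad\text{so that}\quad 4g^2=4mu-(u-1)^2-4v^2 .
\ee
Then $n_\beta=|1+\beta c|^2+\beta^2g^2$. Define
\be
\label{F}
\F=V-x^2\chi+y^2k_b-\frac{(2xv-yh_b)^2}{h_bn_b},\qquad
\F_Q=\F+2\re(\zeta c)+2\epsilon g .
\ee
This is an analytic function of $(\re c,\im c,g^2)$ wherever $u$, $m$ and $n_{\sigma^2}$ are positive and $g\ge0$. The following lemma is proved in appendix \ref{app:dyson}.

\begin{lemma}
\label{l:dyson}
If $\epsilon>0$ and $\cC(Q)\in\mathbb D$, then $\cC(Q)$ is a critical point of $\F_Q$. On the plane $g=0$ one has $\F=2\re F_z(c)$, where
\be
F_z(c)=\ln\frac{1+c}{c}+\alpha\ln(1+\sigma^2c)+\frac{\lambda^2c}{1+ac}-\frac{z^2c}{1+bc},\qquad
F_z'(c)=\frac{R(c)-z^2}{(1+bc)^2}.
\ee
\end{lemma}

We next show that $\mathbb D$ contains no unphysical critical points.

\begin{lemma}
\label{l:unique}
If $\epsilon>0$, every critical point of $\F_Q$ in $\mathbb D$ equals $\cC(Q)$.
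\end{lemma}

\begin{proof}
Fix $\sigma,\eta$ and let $\theta=(\alpha,\lambda,z)$ vary. For $\cC\in\mathbb D$ there is exactly one $Q=Q(\cC,\theta)$, with $\epsilon$ real, that makes $\cC$ critical. Its entry $\epsilon$ is $-\frac12\partial_g\F$. Let $\mathcal T\subset\mathbb R^7$ be the open set of pairs $(\cC,\theta)$ for which this $\epsilon$ is positive.

The set $\mathcal T$ is connected. Indeed, put $\theta_t=(t\alpha,\sqrt t\lambda,\sqrt tz)$ for $0<t\le1$. This multiplies every term of $\F$ by $t$, except for $\ln(1+1/m)=\ln[n_1/(|c|^2+g^2)]$. Hence
\be
\label{scale}
\epsilon(\cC,\theta_t)=t\,\epsilon(\cC,\theta)+(1-t)\,g\left(\frac1{|c|^2+g^2}-\frac1{n_1}\right).
\ee
The last bracket is positive, since $n_1-|c|^2-g^2=u>0$. So decreasing $t$ keeps a point in $\mathcal T$. Also, any compact segment of pairs $(\cC,\theta)$ is carried into $\mathcal T$ when $t$ is small. Together these facts join any two points of $\mathcal T$.

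Let $\mathcal T_0\subset\mathcal T$ be the set where $\cC$ equals the Green's function $\cC_\theta(Q(\cC,\theta))$. It is closed in $\mathcal T$ by continuity. It is nonempty by Lemma \ref{l:dyson}, because $\cC_\theta(Q)$ is small, and so lies in $\mathbb D$, for large $\epsilon$. Finally, take $(\cC_0,\theta_0)\in\mathcal T_0$. For $(Q,\theta)$ near $(Q(\cC_0,\theta_0),\theta_0)$ we have $\cC_\theta(Q)\in\mathbb D$, and Lemma \ref{l:dyson} gives $Q(\cC_\theta(Q),\theta)=Q$. Thus $(Q,\theta)\mapsto(\cC_\theta(Q),\theta)$ is locally a continuous injection into $\mathcal T_0$. Its image is open by invariance of domain. So $\mathcal T_0$ is open, and $\mathcal T_0=\mathcal T$.
\end{proof}

\subsection{The saddle point}

At fixed $m>0$, the points with $g\ge0$ form a hemisphere over the disc
\be
D_m=\{c:|c-m|^2\le m+m^2\}\subset\{\re c>-\tfrac12\},\qquad g=\sqrt{m+m^2-|c-m|^2}.
\ee
On $D_m$ the functions $\chi$ and $n_\beta$ are affine in $u$. Also $n_a,n_b>0$ there, because $0<a,b<2$. The function $n_{\sigma^2}$ can vanish at one boundary point, where we set $\F=-\infty$.

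We have $V_u>0$ and $V_{uu}<0$. The last term of $\F$ in \eqref{F} is minus the square of an affine function divided by a positive affine function, so it is concave. Hence \emph{$\F$ is concave on $D_m$}. More precisely:
\begin{itemize}
\item[(a)] if $x\ne0$, the Hessian of $\F$ in $(u,v)$ is negative definite;
\item[(b)] if $x=0$, then $\F$ does not depend on $v$, and $\F_u>0$.
\end{itemize}
For $\epsilon\ge0$ let $\Phi_Q(m)=\max_{D_m}\F_Q$. By a \emph{saddle point} we mean a minimizer $m$ of $\Phi_Q$ together with a maximizer in $D_m$.

For $x\ne0$ we also need the unconstrained maximum
\be
\Psi(m)=\max_u\,(V-x^2\chi).
\ee
Here $u$ ranges over the half-line on which $n_{\sigma^2}>0$ and, if $\lambda\neq0$, $n_a>0$. The function being maximized has negative second derivative and tends to $-\infty$ at both ends. So $\Psi$ is real analytic on $(0,\infty)$. By concavity,
\be
\label{Psi}
\Phi_0\le\Psi+y^2k_b,\quad\text{with equality if the maximizer lies in the interior of }D_m .
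\ee

\begin{lemma}[Min--max principle]
\label{l:minmax}
If $\epsilon>0$ or $Q=0$, the saddle point is unique. On this set of $Q$ it is jointly continuous in $Q$, $z$ and the model parameters. For $\epsilon>0$ it equals $\cC(Q)$. For $Q=0$ it is a critical point of $\F$, and any critical point of $\F$ in $\mathbb D$ coincides with it. The sublevel sets of $\Phi_0$ are intervals, and
\be
\label{U}
U(z):=\tau\ln|\sP(z)|=\tfrac12\min_{m>0}\max_{D_m}\F-1 .
\ee
The function $U$ is subharmonic and $C^1$, and $\nabla U$ equals $\frac12\nabla_{x,y}\F$ evaluated at the saddle point.
\end{lemma}

\begin{proof}
Since $e^{\F_Q}$ is jointly continuous, so is $\Phi_Q$. Evaluating at $c=0\in D_m$ gives
\be
\label{coerce}
\Phi_Q(m)\ge\ln(1+1/m)+\alpha\ln(1+\sigma^4m).
\ee
Hence minimizers exist, and locally in the parameters they stay in a compact subset of $(0,\infty)$.

Let $\epsilon>0$. The term $2\epsilon g$ has negative definite Hessian inside $D_m$ and infinite inward slope at its boundary. So the maximizer is unique, interior and analytic in $m$. Each critical point of $\Phi_Q$ then gives a critical point of $\F_Q$ in $\mathbb D$. By Lemma \ref{l:unique} there is just one, namely $\cC(Q)$. Thus $\Phi_Q$ first decreases and then increases.

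Letting $Q\to0$ shows that the sublevel sets of $\Phi_0$ are intervals. Suppose that its minimizers fill a nontrivial interval. If $x\neq0$, the function $\Psi+y^2k_b$ is analytic, and it is unbounded by \eqref{Psi} and \eqref{coerce}. It therefore equals $\min\Phi_0$ only on a discrete set. By \eqref{Psi}, there is an open interval of minimizers for which the maximizer lies on $\partial D_m$. For $x=0$ the same follows from (b). The circles $\partial D_m=\{|c/(1+c)|^2=m/(1+m)\}$ for these $m$ sweep out an open annulus. On it the nonconstant subharmonic function $\re F_z$ attains its maximum, which is impossible. So the minimizer is unique. The maximizer is unique by (a) and (b).

Uniqueness and compactness give continuity of the saddle point. Its value is finite, so $n_{\sigma^2}>0$ there, and criticality passes to the limit $Q\to0$. Conversely, let $\cC\in\mathbb D$ be critical for $\F$. By \eqref{scale}, $\epsilon(\cC,\theta_t)>0$ for $t<1$. So $\cC$ is the saddle point for $\theta_t$ and $Q(\cC,\theta_t)$. Letting $t\to1$ shows that it is the saddle point for $Q=0$.

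Now take $\zeta=0$ and put $W_\epsilon(z)=\tau\ln(|\sP|^2+\epsilon^2)$. Both $W_\epsilon$ and $\F_Q(\cC(Q))$ have $\epsilon$-derivative $2g$. As $\epsilon\to\infty$ we have $g=\epsilon^{-1}+O(\epsilon^{-3})$ and $c=O(\epsilon^{-2})$. Hence $\F_Q(\cC(Q))=\ln\epsilon^2+2+o(1)$, and so $W_\epsilon=\min\Phi_Q-2$. Letting $\epsilon\downarrow0$ proves \eqref{U}.

By criticality, $\nabla W_\epsilon$ is $\nabla_{x,y}\F$ evaluated at $\cC(Q)$. This converges locally uniformly as $\epsilon\downarrow0$, so $U$ is $C^1$ with the stated gradient. By the Cauchy--Binet formula, $\det(P^*P+\epsilon^2)$ is a sum of squared moduli of polynomials in $z$, so its logarithm is subharmonic. Hence the limits $W_\epsilon$ and $U$ are subharmonic.
\end{proof}

From now on $(c(z),g(z))$ denotes the saddle point at $Q=0$.

\section{Spectrum of the posterior drift}
\label{sec:spectrum}

\subsection{The two kinds of saddle point}

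We first find the critical points of $\F$ in $\mathbb D$. By (b) they require $x\ne0$. Stationarity in $v$ gives $v=yh_b/(2x)$, so the last term of \eqref{F} and its gradient vanish. Since $\chi_u=1/w$ and $dk_b/dm=(1+bm)^{-2}$, stationarity in $u$ and $m$ reads
\be
\label{inner}
x^2=X(m,u),\qquad y^2=Y(m,u).
\ee
By \eqref{coords}, $g>0$ then means $(m,u)\in\mathcal U$. Lemma \ref{l:minmax} therefore shows that
\be
\cO=\{z:g(z)>0\},
\ee
and that $(m,u)$ is determined by $z\in\cO$. The set $\cO$ is open by continuity. It is bounded because $\sP(z)$ is invertible for large $|z|$, which forces $g=0$. The relation $x^2=X>0$ extends by continuity to the compact set $\overline\cO$, which therefore avoids the imaginary axis.

If instead $g(z)=0$, then $F_z'(c(z))=0$, which is \eqref{BOSeq}. In this case we also have
\be
\label{nondeg}
F_z''(c(z))\ne0 .
\ee
Indeed, (a) and (b) give $\F(c)\le\F(c(z))-\kappa|c-c(z)|^2$ for $c\in\partial D_m$ near $c(z)$, with some $\kappa>0$. In case (b) this uses the curvature of the circle. On that circle $\F=2\re F_z$, so the first two derivatives of $F_z$ cannot both vanish. By the implicit function theorem, $c(z)$ is holomorphic on $\Omega$. Hence $U=\re F_z(c(z))-1$ is harmonic there.

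\subsection{Density}

\begin{lemma}
\label{l:density}
The measure $\Delta U/2\pi$ has density $\rho\,\mathbf 1_\cO$, and $\rho>0$ almost everywhere on $\cO$.
\end{lemma}

\begin{proof}
The set $\cO$ and the map $z\mapsto(m,u)$ on it are semialgebraic. So there is a closed set $\mathcal N$ of finite length, containing $\partial\cO$ and $\cO\cap\mathbb R$, such that this map is analytic on $\cO\setminus\mathcal N$ \cite{BCR}. Since $U$ is $C^1$, the flux of $\nabla U$ through a circle of radius $\delta$ is $o(\delta)$, locally uniformly. Therefore the positive measure $\Delta U$ gives no mass to $\mathcal N$.

On $\cO$ we have $\nabla U=(-x\chi,\,yk_b)$. Off $\mathcal N$ it follows that
\be
\Delta U=k_b-\chi+2y^2\frac{\partial k_b}{\partial(y^2)}-2x^2\frac{\partial\chi}{\partial(x^2)}.
\ee
Differentiating \eqref{inner} shows that the Jacobian of $(X,Y)$ is invertible there. Inserting its inverse gives $\Delta U=2\pi\rho$.

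For positivity it suffices to show that the rational function $\rho(m,u)$ is not identically zero. Its zeros then lie on an algebraic curve, whose image in the $z$-plane is a null set. We may test this outside $\mathcal U$. As $m\to0$ at fixed large $u$, the functions $X$ and $Y-1/m$ are regular, so
\be
2\pi\rho\to\frac1b+1-u-\frac{2X(0,u)}{X_u(0,u)}.
\ee
Since $X(0,u)$ is rational and asymptotic to $\alpha/u$, this limit is asymptotic to $u$ as $u\to\infty$.
\end{proof}

\subsection{Invertibility outside the support}

The absence of outliers rests on the next lemma. The principle that a harmonic potential forces invertibility is established for semicircular polynomials in \cite{CKMYZ}. Here the explicit solution allows a short direct proof.

\begin{lemma}
\label{l:inv}
If $z_0\in\Omega$, then $\sP(z_0)$ is invertible. The norm of the inverse stays bounded under small changes of $z_0$ and of the model parameters.
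\end{lemma}

\begin{proof}
Let $\Gamma(z)=-\partial\F/\partial(g^2)$, taken at fixed $c$ and evaluated at $(c(z),0)$. It is real analytic on $\Omega$. For $\zeta=0$, stationarity in $g$ gives $\epsilon=-g\,\partial\F/\partial(g^2)$. Let $\nu_z$ be the spectral distribution of $|\sP(z)|$. Then $\Gamma\ge0$, and as $\epsilon\downarrow0$,
\be
\frac g\epsilon\uparrow\int\frac{d\nu_z(s)}{s^2}=\frac1{\Gamma(z)},\qquad
f_\epsilon(z):=\frac{W_\epsilon-2U}{\epsilon^2}=\int\frac{\ln(1+\epsilon^2/s^2)}{\epsilon^2}\,d\nu_z(s)\uparrow\frac1{\Gamma(z)},
\ee
where the value $+\infty$ is allowed.

First, $\Gamma$ does not vanish on any open set. Differentiate \eqref{F} in $v$ at fixed $m,u$. Since $F_z'=0$ and $\partial_vg^2=-2v$, this gives
\be
v\,h_bn_b\,\Gamma=2x\,(yh_b-2xv).
\ee
If $\Gamma$ vanished on an open set, we would have $yh_b=2xv$ for an open set of $c$, with $z=\sqrt{R(c)}$ and $m=|c|^2/u$. This identity continues analytically along paths in $\re c>-\frac12$ that avoid the zeros and poles of $R$. But for small $c>0$ we have $R(c)<0$, so $x=0$ and $y\ne0$, and the identity is false.

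By Weierstrass preparation, $\Gamma^{-p}$ is therefore integrable on a small closed disc $D\subset\Omega$ centred at $z_0$, for some $0<p<1$. The functions $f_\epsilon$ are continuous, nonnegative and subharmonic, because $U$ is harmonic. They obey the Hardy--Littlewood--Fefferman--Stein inequality \cite{FS}
\be
f_\epsilon(z_0)^p\le \kappa_{p,D}\int_Df_\epsilon^p\le \kappa_{p,D}\int_D\Gamma^{-p}.
\ee
To see the first inequality, let $z_1$ maximize $d(z)^2f_\epsilon(z)^p$, where $d$ is the distance to $\partial D$. On the disc of radius $d(z_1)/2$ about $z_1$ we have $f_\epsilon\le[4^{1/p}f_\epsilon(z_1)]^{1-p}f_\epsilon^p$, and the sub-mean inequality bounds $d(z_1)^2f_\epsilon(z_1)^p$ by a constant times $\int_Df_\epsilon^p$. We conclude that $\Gamma(z_0)>0$.

Together with \eqref{nondeg}, this makes the Hessian of $\F$ in $(c,g)$ nondegenerate. By the implicit function theorem, the nearby critical point of $\F+2\epsilon g$ is analytic in a complex disc $|\epsilon|<\epsilon_0$, uniformly for nearby $z$ and parameters. Its component $g$ is odd in $\epsilon$, because $\F$ is even in $g$. By Lemma \ref{l:minmax} this critical point is $\cC(Q)$ for small $\epsilon>0$. Thus $\int(s^2+t)^{-1}d\nu_z(s)$ extends analytically to $|t|<\epsilon_0^2$, with real values for real $t$. Stieltjes inversion gives $\nu_z([0,\epsilon_0))=0$. As $\tau$ is a faithful trace, $\|\sP^{-1}\|\le1/\epsilon_0$.
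\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Appendix \ref{app:finite} transfers these results to finite networks, in the following form.

\begin{lemma}
\label{l:finite}
On each compact subset of $\Omega$, $\|P(z)^{-1}\|$ is bounded by a constant with probability tending to one. For each $z\ne0$, $N^{-1}\ln|\det P(z)|\to U(z)$ in probability.
\end{lemma}

By \eqref{fact}, $N^{-1}\ln|\det P(z)|=N^{-1}\sum_i\ln|z^2-r_i^2|$. With probability tending to one the $r_i$ lie in a fixed disc, since $\|M\|^2=\|K^TK+B^TB\|$. These potentials are then bounded in $L^2_{\rm loc}$, so they converge to $U$ in $L^1_{\rm loc}$ in probability. Take Laplacians and use Lemma \ref{l:density}. Since $\overline\cO$ avoids the imaginary axis, we can restrict to the left half-plane and obtain the weak convergence in (i). It implies that each point of $\overline{\cO_-}$ is approached by eigenvalues, while the first part of Lemma \ref{l:finite} excludes eigenvalues at a fixed distance from this set. This proves (i).

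The bound on $P^{-1}$ lets us approximate the inverse by $*$-polynomials. Hence $\tr P^{-1}\to\tau(\sP^{-1})=c(z)$, locally uniformly on $\Omega$. There
\be
\int\ln|z^2-r^2|\,d\mu(r)=U(z)=\re F_z(c(z))-1,
\ee
and differentiation in $z$ gives \eqref{green}. For $z=iy$, property (b) places the maximizer at the right end of $D_m$, so $c(iy)>0$. Furthermore
\be
\label{mono}
c(1+c)F_{iy}'(c)=-1+\frac{\alpha\sigma^2c(1+c)}{1+\sigma^2c}+\frac{\lambda^2c(1+c)}{(1+ac)^2}+\frac{y^2c(1+c)}{(1+bc)^2}
\ee
increases strictly from $-1$ to $\infty$ on $c>0$, because $0<a,b<2$. So the positive root is unique, which proves (ii). In particular $R<0$ on $(0,c_0)$, and $c(iy)$ decreases from $c_0$ to $0$ as $|y|$ grows.

With probability tending to one, $(1+\omega^2)\|P(i\omega)^{-1}\|$ is bounded by a constant for all real $\omega$. Fourier inversion then gives the limit in (iii). Finally $\int_0^\infty c(i\omega)\,d\omega=\int_0^{c_0}\sqrt{-R(c)}\,dc$, since the integrands are inverse functions. \qed

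\section{Posterior relaxation times}
\label{sec:times}

We now prove the three parts of Theorem \ref{th2} in turn.

\subsection{Location of the slowest mode}

Let $x_*>0$ be the smallest positive real point of $\overline\cO$, or $\infty$ if there is none. For $0\le x<x_*$ the number $c(x)$ is real, because $\F$ is even in $v$ when $y=0$. It is nonzero because $m>0$, and so it is positive by continuity. Since $c(x)\sim-1/x^2$ for large $x$, the point $x_*$ is finite. From $R(c(x))=x^2$ and $R<0$ on $(0,c_0)$ we see that $c(x)$ increases from $c_0$ on $[0,x_*]$.

For $0\le x<x_*$ we compute $\F_u$ at the saddle point in two ways, from \eqref{F} and from the definition of $\Gamma$:
\be
\frac{E(c)-x^2}{w}=-\Gamma\,\partial_ug^2=\Gamma\,(c-m)>0 .
\ee
At $x_*$, continuity in \eqref{inner} gives $x_*^2=E(c(x_*))$. Hence $c_*=c(x_*)$ is the smallest positive root of $R=E$, and $\rmin^2\le x_*^2=E(c_*)$.

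For the lower bound, suppose that $x+iy\in\cO$ with $0<x<x_*$, so that $y\ne0$. Let $(m,u,v)$ be its saddle point. Stationarity in $m$ gives $\Psi'(m)=-y^2(1+bm)^{-2}<0$.

Now consider the problem at the real point $x$. Since $(u,v)$ is interior to $D_m$, so is $(u,0)$, and this is the maximizer for that problem. Its function $\Phi_0$ therefore equals $\Psi$ near $m$, and is strictly decreasing there. Its sublevel sets are intervals, so its minimizer exceeds $m$. The right end $c'$ of $D_m$ thus satisfies $c'<c(x)<c_*$. Since $X$ decreases in $u$,
\be
x^2=X(m,u)>X(m,1+2c')=E(c').
\ee
This proves \eqref{bounds}.

With $s=c/(1+c)\in(0,1)$ and $\beta=\sigma^2-1$, we can write
\be
E=\alpha\sigma^2(1-\eta^2s^2)\,\frac{1+\beta s^2}{(1+s)^2(1+\beta s)^2}
+\lambda^2\left[\frac{(1-\eta s)(1-s)}{(1+\eta s)(1+s)}\right]^2 .
\ee
The square bracket decreases in $s$, since $|\eta|<1$. The derivative of the first fraction has the sign of $-(1+\beta+\beta s+\beta^2s^3)$. This is negative for $\beta\ge0$. For $-\frac23\le\beta<0$ it is also negative, because
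\be
\beta s+\beta^2s^3\ge-\tfrac23\sqrt{|\beta|/3}\ge-\tfrac{2\sqrt2}{9}>-\tfrac13 .
\ee
So $E$ decreases when $\sigma^2\ge1/3$, and the two bounds in \eqref{bounds} agree. This proves (i).

\subsection{Few observations}

Rewrite $R$ as
\be
\frac{R(c)}{(1+bc)^2}=\frac{\alpha\sigma^2}{1+\sigma^2c}+\frac1{(1+ac)^2}\left[\lambda^2-a^2-\frac{1+abc}{c(1+c)}\right].
\ee
This is negative for every $c>0$ when $\alpha=0$ and $|\lambda|\le a$. By the monotonicity in \eqref{mono}, $c_0\to\infty$ in both limits considered in (ii), and hence $c_*\to\infty$. For $c\to\infty$,
\be
\label{large}
\frac{R}{b^2}\simeq\alpha c+\frac{\lambda^2-a^2}{a^2}-\frac b{ac},\qquad
E\simeq\frac{\alpha ab}4+\frac{\lambda^2b^2}{4a^2c^2},
\ee
where $\simeq$ means that each term is correct up to a factor $1+o(1)$.

Since $\lambda$ stays away from zero, $E$ is bounded below on bounded intervals, while $E(c_*)\to0$. So the minimizer in \eqref{bounds} also tends to infinity. Equation \eqref{large} then gives $\rmin^2\sim E(c_*)$ for every fixed $\sigma$.

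In the equation $R=E$ we have $E=o(\alpha c+1/c)$, so $E$ can be absorbed into the factors $1+o(1)$. If $\ell\to0$, the quantity $\varphi=b/(2c_*)$ therefore satisfies $\varphi^2\simeq\ell\varphi+\alpha ab/4$. Hence $2\varphi\sim\ell+\sqrt{\ell^2+\alpha ab}$. As $E(c_*)\sim\alpha ab/4+\varphi^2$, this proves \eqref{cross}. If $0<|\lambda|<a$ is fixed, then $\alpha c_*\to1-\lambda^2/a^2$, and the second term of $E(c_*)$ is $O(\alpha^2)$. This proves (ii).

\subsection{Decay of the node-averaged covariance}

By continuity, $g=0$ on the closed strip $|x|\le\rmin$. So \eqref{nondeg} also holds on its boundary, including the points where the strip touches the spectrum. The implicit function theorem continues $c(z)$ analytically across every boundary point. For large $|z|$ the function $c$ is already holomorphic and $O(|z|^{-2})$. By compactness it continues to a strictly wider closed strip. Shifting the contour in Theorem \ref{th1}(iii) proves (iii). \qed

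\section{Discussion and conclusions}
\label{sec:disc}

One function, $\F$, describes both the inference error and the relaxation spectrum for $|\eta|<1$. Its saddle points with $g=0$ give the algebraic equation of \cite{BOS}. That equation is thus the Dyson equation for $\tau(\sP(z)^{-1})$, which supplies the free probability interpretation asked for there. Its saddle points with $g>0$ give the spectrum. They can be found explicitly because the stationarity conditions are linear in $x^2$ and $y^2$.

Two consistency checks are immediate. Expanding \eqref{green} at large $z$ gives $\int r^2d\mu=\lambda^2+\eta+\alpha\sigma^2$, in agreement with the exact identity $\tr M^2=\tr K^2+\tr B^TB$. Setting $\alpha=0$ formally, with $\lambda>1+\eta$, the equation $R=E$ gives $\sqrt E=\lambda-(1+\eta)$, the edge of the elliptic law.

Theorem \ref{th2}(iii) shows that the slowest mode cannot be read off from the singularities of the averaged covariance. Without observations, such a mismatch is a familiar effect of non-orthogonal eigenvectors \cite{CM}. For $\eta=0$ and $\lambda>1$, for instance, the spectral gap is $\lambda-1$ while $C(t)$ decays at rate $\sqrt{\lambda^2-1}$. Our result shows that a mismatch persists for every $\alpha>0$. It concerns the limit $N\to\infty$ taken before $t\to\infty$.

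Some questions remain. For $\sigma^2<1/3$ we have the exact formula $\rmin^2=\inf_{\mathcal U}X$ and the bounds \eqref{bounds}, but we have not determined when the slowest mode is non-oscillatory. We have not treated $\eta=-1$, nor sparse or non-Gaussian couplings. Out of equilibrium the eigenvalues of the equal-time covariance matrix are not determined by those of $M$, and we obtain only their mean. Their distribution is difficult to compute even without observations \cite{ZV}.

\appendix
\section{Reduction of the Dyson equation}
\label{app:dyson}

We prove Lemma \ref{l:dyson}. Let $Z={\rm diag}(z,-\bar z)$ and $\iota=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. On $\mathbb C^2\otimes(\mathbb C^N\oplus\mathbb C^{N^{\rm s}}\oplus\mathbb C^N)$ consider
\be
\label{L}
L=\begin{pmatrix}-1&0&K-Z\\0&-1&B\\K^T+Z&B^T&Q\end{pmatrix}.
\ee
Its Schur complement in the last block is ${\rm diag}(P,P^*)+Q$. Hence $\|L^{-1}\|=O(1+1/\epsilon)$ when $J$ and $B$ have bounded norms. Also $i\iota L=H-i\epsilon\Pi$, where $H$ is a Hermitian Gaussian block matrix and $\Pi$ projects onto the last block.

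The large-$N$ limit of $H$ is an operator-valued semicircular element. For a spectral parameter with definite imaginary part, the normalized block traces $\mathcal G$ of its resolvent solve the matrix Dyson equation \cite{ROBS,MS}. We apply this to $i\iota(L+\delta\iota)=H-i(\epsilon\Pi+\delta)$ and remove the constant factor $i\iota$. The equation becomes
\be
\mathcal G^{-1}=\langle L\rangle+\delta\iota-\lim_{N\to\infty}\langle\hat L\mathcal G\hat L\rangle,\qquad \hat L=L-\langle L\rangle .
\ee
The bound on $L^{-1}$ lets us send $\delta\to0$. The middle block of $\mathcal G$ is then $-(1+\sigma^2\cC)^{-1}$. The remaining $2\times2$ blocks satisfy
\be
\label{MDE}
\begin{pmatrix}\mathcal D&p\\q&\cC\end{pmatrix}^{-1}=
\begin{pmatrix}-1-\cC&-\lambda-Z-\eta q\\-\lambda+Z-\eta p&Q-\mathcal D+\alpha\sigma^2(1+\sigma^2\cC)^{-1}\end{pmatrix}.
\ee
The eigenvalues $c_{1,2}=\re c\pm i\sqrt{v^2+g^2}$ of $\cC$ are not real, so all the inverses below exist. Block inversion in \eqref{MDE} gives $\mathcal D=p\cC^{-1}q-(1+\cC)^{-1}$ and
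\begin{gather}
(1+\cC)p\cC^{-1}+\eta q=-(\lambda+Z),\qquad \cC^{-1}q(1+\cC)+\eta p=-(\lambda-Z),\label{pq}\\
Q+(1+\cC)^{-1}-\cC^{-1}+\alpha\sigma^2(1+\sigma^2\cC)^{-1}-p\cC^{-1}q+\cC^{-1}q(1+\cC)p\cC^{-1}=0 .
\end{gather}
These are the stationarity conditions in $q$, $p$ and $\cC$ of
\begin{gather}
\Tr(Q\cC)+\ln\det(1+\cC)-\ln\det\cC+\alpha\ln\det(1+\sigma^2\cC)+\mathcal W,\label{action}\\
\mathcal W=-\Tr\Big[(1+\cC)p\cC^{-1}q+(\lambda+Z)q+(\lambda-Z)p+\frac\eta2(p^2+q^2)\Big].
\end{gather}

To eliminate $p$ and $q$, work in an eigenbasis of $\cC$. Put $d_{il}=(1+c_i)(1+c_l)-\eta^2c_ic_l$. These numbers are nonzero on $\mathbb D$, since $d_{ii}=(1+ac_i)(1+bc_i)$ and $d_{12}=uw$. The unique solution of \eqref{pq} is
\be
p_{il}=-\frac{c_l(1+c_l)(\lambda+Z)_{il}-\eta c_ic_l(\lambda-Z)_{il}}{d_{il}},\qquad
q_{il}=-\frac{c_i(1+c_i)(\lambda-Z)_{il}-\eta c_ic_l(\lambda+Z)_{il}}{d_{il}} .
\ee
At this solution $\mathcal W=-\frac12\Tr[(\lambda+Z)q+(\lambda-Z)p]$. Since $c_1(1+c_1)+c_2(1+c_2)+2\eta c_1c_2=d_{12}\chi$, we find
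\be
\mathcal W=\sum_i\left[\frac{\lambda^2c_i}{1+ac_i}-\frac{Z_{ii}^2\,c_i}{1+bc_i}\right]-\chi Z_{12}Z_{21}.
\ee
Computing $\det(\cC Z-Z\cC)$ in this basis and in the original one gives $(c_1-c_2)^2Z_{12}Z_{21}=-4x^2g^2$. Thus $Z_{12}Z_{21}=x^2g^2/(v^2+g^2)$. With $c_1+c_2=u-1$, $c_1c_2=mu$ and $a+b=2$, clearing denominators verifies
\be
\label{ids}
\sum_i\frac{c_i}{1+\beta c_i}=\frac{2\re c+2\beta mu}{n_\beta}=k_\beta-\frac{h_\beta}{n_\beta}\quad(\beta=a,b),\qquad
k_b-\frac{h_b}{n_b}-\chi=\frac{4(v^2+g^2)}{h_bn_b}.
\ee
Now substitute $Z_{ii}^2=(Z^2)_{ii}-Z_{12}Z_{21}$. Evaluate $\Tr[Z^2\cC(1+b\cC)^{-1}]$ in the original basis, where $Z^2={\rm diag}(z^2,\bar z^2)$. The result is
\be
\label{W}
\mathcal W=2\re\left[\frac{\lambda^2(c+amu)}{n_a}-\frac{z^2(c+bmu)}{n_b}\right]+\frac{4x^2g^2}{h_bn_b}.
\ee
By \eqref{ids}, the terms containing $z$ equal
\be
(y^2-x^2)\Big(k_b-\frac{h_b}{n_b}\Big)+\frac{4xyv}{n_b}+\frac{4x^2g^2}{h_bn_b}
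=y^2k_b-x^2\chi-\frac{(2xv-yh_b)^2}{h_bn_b}.
\ee
Also $\det(1+\beta\cC)=n_\beta$, $\det\cC=mu$ and $\Tr(Q\cC)=2\re(\zeta c)+2\epsilon g$. So \eqref{action} reduces to $\F_Q$, which is therefore stationary at $\cC(Q)$. For $g=0$ we have $(c+\beta mu)/n_\beta=c/(1+\beta c)$, and \eqref{W} gives $\F=2\re F_z$. \qed

\section{Estimates for finite networks}
\label{app:finite}

We prove Lemma \ref{l:finite}, taking $\zeta=0$ throughout. The norms of $J$ and $B$ are bounded by a constant outside an event of exponentially small probability.

\subsection{Comparison with the free model}

We use two results of Bandeira, Boedihardjo and van Handel \cite[Theorems 2.1 and 2.8]{BBvH}. Let $H=H_0+\sum_i\gamma_iH_i$, with Hermitian $d\times d$ coefficients and independent standard Gaussians $\gamma_i$. Let $H_{\rm free}$ be obtained by replacing the $\gamma_i$ by free semicircular elements. Put $\varsigma^2=\|\sum_{i\ge1}H_i^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-e^{-t^2}$, the spectrum of $H$ lies within a universal constant times
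\be
\label{B1}
(\upsilon\varsigma)^{1/2}(\ln d)^{3/4}+\upsilon t
\ee
of the spectrum of $H_{\rm free}$. Also, for a deterministic matrix $\Lambda$ with $\im\Lambda\ge\delta>0$,
\be
\label{B2}
\big\|\langle(\Lambda-H)^{-1}\rangle-({\rm id}\otimes\tau)(\Lambda-H_{\rm free})^{-1}\big\|\le\upsilon^2\varsigma^2\delta^{-5}.
\ee

For the matrix $H$ of appendix \ref{app:dyson}, $\varsigma=O(1)$ and $\upsilon^2=O(1/N)$. Moreover
\be
\langle JJ^T\rangle=\langle J^TJ\rangle=1+\frac\eta N,\quad \langle J^2\rangle=\eta+\frac1N,\quad
\langle BB^T\rangle=\sigma^2,\quad\langle B^TB\rangle=\sigma^2\frac{N^{\rm s}}N
\ee
are multiples of the identity. So $H_{\rm free}$ has the same block moments as the limiting model with $j,\eta,\alpha$ changed by $o(1)$. The change in $j$ is removed by rescaling.

For $z\in\Omega$, Lemma \ref{l:inv} and the Schur complement show that $H_{\rm free}$ has a gap at zero, uniformly for large $N$. By \eqref{B1} with $t=N^{1/4}$, so does $H$, with probability tending to one. This bounds $\|P(z)^{-1}\|$, and the bound extends to a neighbourhood of $z$. A finite cover proves the first claim of the lemma.

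\subsection{Small singular values}

Fix $z\ne0$ and let $\nu_N$ be the empirical singular value distribution of $P(z)$. Then $\nu_N([0,\epsilon])\le2\epsilon g_N$, where $g_N=\epsilon\tr(P^*P+\epsilon^2)^{-1}$ is a block trace of $L^{-1}$.

Let $N^{-1/10}\le\epsilon\le1$ and let $\delta$ be a small constant times $\epsilon^2$. When the norms are bounded, replacing $L$ by $L+\delta\iota$ changes its inverse by $O(\delta/\epsilon^2)=O(1)$. This holds both for the matrix and for its free model. The exceptional event contributes $o(1)$ to the averages, and the error in \eqref{B2} is $O(N^{-1}\epsilon^{-10})=O(1)$. Finally, the free value of $g$ is bounded uniformly, by Lemma \ref{l:minmax}. Therefore
\be
\label{wegner}
\langle\nu_N([0,\epsilon])\rangle=O(\epsilon),\qquad N^{-1/10}\le\epsilon\le1 .
\ee

It remains to bound the least singular value. As in \cite{Han}, we control the inverse through logarithmic derivatives of the determinant. In our model an exact identity recovers the inverse from these derivatives. Call a random matrix \emph{tame} if its norm is at most a fixed power of $N$ with probability tending to one.

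Write $J=\frac12(\sqrt a+\sqrt b)\,\Xi+\frac12(\sqrt a-\sqrt b)\,\Xi^T$, where $\Xi$ has independent Gaussian entries of variance $1/N$. The map $\Xi\mapsto J$ has a bounded inverse, since $a,b>0$. Each of $\det P$ and $\det(K\pm z)$ is a nonzero polynomial $f$ in the entries of $\Xi$ and $B$. It has degree at most four in each entry, as one sees for $\det P$ from the linearization \eqref{L}.

Condition on all entries except one, say $\xi$. Then $\partial_\xi f/f$ is a sum of at most four terms $1/(\xi-\xi_l)$. It exceeds $N^3$ in modulus with probability $O(N^{-5/2})$. A union bound over the $O(N^2)$ entries shows that the gradients of $\ln f$ are tame. Thus $(K\pm z)^{-1}$ are tame. With $G=P^{-1}$ and $G_+=G+G^T$, so are the gradients of $\ln\det P$ in $J$ and in $B$,
\be
\label{grads}
T_1=(K+z)G_+-2zG,\qquad T_2=BG_+ .
\ee
Note that $T_1+T_1^T=KG_++G_+K^T$. Multiply the first equation of \eqref{grads} by $P$ and use this relation to obtain
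\be
(K^T+z)(K-z)(K+z)\,G_+=2z+PT_1-B^TT_2\,(z-K^T)-B^TB\,(T_1+T_1^T).
\ee
So $G_+$ is tame. By \eqref{grads} and $z\ne0$, so is $G$.

Hence, with probability tending to one, all singular values $s$ of $P$ satisfy $|\ln s|=O(\ln N)$. By \eqref{wegner}, the mean of $\int_0^t|\ln s|\,d\nu_N(s)$ on this event is $O(N^{-1/10}\ln N+t|\ln t|)$ for small $t$. Since $\nu_N\to\nu_z$ weakly in probability and $\|P\|$ is bounded, letting $N\to\infty$ and then $t\to0$ gives $\int\ln s\,d\nu_N\to U(z)$ in probability. \qed

\end{document}
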